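# On the dimension of rate-optimal tracking filters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal of Hölder smoothness $\beta\in(k,k+1]$, bounded together with its $k$ derivatives, is observed in Gaussian white noise of small intensity. The known on-line estimator with the optimal rate is a linear system of $k+1$ equations. We consider all systems of $d$ stochastic differential equations which are driven by the observation, have locally Lipschitz coefficients of linear growth, and contain the estimator as a coordinate. We find the order of their minimax risk outside a fixed initial interval. For the uniform norm and time-independent coefficients, one equation gives the rate of smoothness $\min(\beta,1)$, two give the rate of smoothness $\min(\beta,2)$, and three give the optimal rate for every $\beta$. The bound for two equations comes from the non-planarity of the graph $K_{3,3}$. If the coefficients may depend on time, or if the error is measured at a point, two equations suffice for every $\beta$, and one suffices only for $\beta\le1$.

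*MSC:* 62G05, 62M05, 62M20.

*Keywords:* Gaussian white noise, on-line estimation, nonlinear filter, saturation, planar graph.

## 1 On-line estimation by a filter of given dimension

Let the observed process be

$$X(t)=\int_0^tS(s)\,ds+\varepsilon W(t),\qquad t\in[0,1],\tag{1.1}$$

where $W$ is a standard Wiener process and $\varepsilon\to0$. For $\beta=k+\alpha$, $0<\alpha\le1$, let $\Sigma(\beta,L)$ consist of the functions with

$$|S^{(j)}(t)|\le L\quad(0\le j\le k),\qquad |S^{(k)}(t)-S^{(k)}(s)|\le L|t-s|^\alpha .$$

Put

$$\varphi(\beta)=\varepsilon^{4\beta/(2\beta+1)},\qquad \Phi(\beta)=\big(\varepsilon^2\log(1/\varepsilon)\big)^{2\beta/(2\beta+1)}.$$

Over all estimators, the minimax quadratic risk has the order $\varphi(\beta)$ at a point, and the order $\Phi(\beta)$ in the uniform norm on an interval; see Ibragimov and Khasminskii (1981) and Donoho (1994).

Chow *et al.* (1997) showed that, after a short boundary layer, the rate $\varphi(\beta)$ is attained by the filter

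$$d\widehat S^{(j)}=\widehat S^{(j+1)}dt+q_jh^{-j-1}\big(dX-\widehat S^{(0)}dt\big),\qquad j=0,\dots,k.\tag{1.2}$$

Here $\widehat S^{(k+1)}=0$, $h=\varepsilon^{2/(2\beta+1)}$, and the polynomial $\lambda^{k+1}+q_0\lambda^k+\dots+q_k$ is stable. The regression analogue is due to Khasminskii and Liptser (2002).

In the survey of Khasminskii (2004), a tracking estimator is one whose future values are computed from its present value and the new observations. For $k\ge1$ the filter (1.2) has this property only as a vector, since it carries $k$ auxiliary coordinates. We ask how many of them are needed if arbitrary nonlinear equations are allowed.

By a *filter of dimension $d$* we mean a system

$$dZ(t)=a(t,Z(t))\,dt+b(t,Z(t))\,dX(t),\qquad Z(0)=z_0\in\mathbb R^d,\qquad \widehat S(t)=Z_1(t).\tag{1.3}$$

The coefficients are continuous, locally Lipschitz in $z$ uniformly in $t$, and of linear growth. They and $z_0$ may depend on $\varepsilon,\beta,L$ in any way, and no bound on the Lipschitz or growth constants is imposed. The filter is *autonomous* if $a,b$ do not depend on $t$, as in (1.2). Fix $t_0\in(0,1)$ and define the pointwise and the uniform risk by

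$$r=\sup_{S\in\Sigma(\beta,L)}\ \sup_{t_0\le t\le1}E|\widehat S(t)-S(t)|^2,\qquad R=\sup_{S\in\Sigma(\beta,L)}E\sup_{t_0\le t\le1}|\widehat S(t)-S(t)|^2 .$$

Throughout, $\varepsilon$ is small enough. The positive constants $c,C$ may change from line to line and depend neither on $\varepsilon$ nor on the filter.

**Theorem 1.1** *Let $\beta,L>0$ and $t_0\in(0,1)$ be fixed. Over the filters (1.3) of dimension $d$, the infimum of $R$ has the exact order $\Phi(\mu)$ and the infimum of $r$ has the exact order $\varphi(\mu)$, with the following values of $\mu$.*

| Risk and class of filters | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| $R$, autonomous filters | $\min(\beta,1)$ | $\min(\beta,2)$ | $\beta$ |
| $R$, all filters | $\min(\beta,1)$ | $\beta$ | $\beta$ |
| $r$, autonomous or all filters | $\min(\beta,1)$ | $\beta$ | $\beta$ |

*In particular, the least dimension of a rate-optimal filter is $\min(k+1,3)$ in the first row and $\min(k+1,2)$ in the other two.*

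Lower bounds on the memory of estimators usually count bits or states. See the survey of Berg *et al.* (2024), Zhang and Simon (2021) and Quan and Lin (2022) for nonparametric regression, and Wu *et al.* (2026) for a mean. Such bounds do not restrict (1.3), because one real coordinate can hold any number of bits. Bounds on the number of continuous parameters, as in DeVore *et al.* (1989), concern the worst input, whereas a filter may fail on noise paths of small probability. We know of no earlier dimension bound for the risk of the general nonlinear filter (1.3).

The closest ideas come from deterministic dynamics. The fact that scalar trajectories cannot cross was used as an obstacle to approximation by Dupont *et al.* (2019). Asarin and Maler (1994) showed that some nondeterministic automata cannot be realized by continuous systems in the plane. In our problem paths in the plane can cross, and the task is to find the statistical cost of a crossing. Section 4 uses the device of two alternately updated registers from Branicky (1995). Section 5 uses the approximation of maps by diffeomorphisms, as in Brenier and Gangbo (2003).

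Part of Theorem 1.1 is classical. All lower bounds with $\mu=\beta$ hold for arbitrary estimators. For the upper bounds with $\mu=\min(\beta,d)$, $d\le2$, note that $\Sigma(\beta,L)\subset\Sigma(\mu,L)$. Take (1.2) with zero initial values, using one equation with $q_0=1$ if $\mu\le1$, and two equations with $(q_0,q_1)=(2,1)$ if $1<\mu\le2$. Then

$$\widehat S(t)=h^{-1}\int_0^tK\Big(\frac{t-s}h\Big)dX(s),\qquad K(u)=e^{-u}\ \text{ or }\ K(u)=(2-u)e^{-u}.$$

Both kernels have integral one, and the second has zero first moment. So the bias on $[t_0,1]$ is $O(h^\mu)$. The noise term is Gaussian, with variance at most $C\varepsilon^2/h$ and variance of increments at most $C\varepsilon^2|t-s|/h^2$. Together with the Gaussian maximal inequality this gives

$$r\le C\big(h^{2\mu}+\varepsilon^2/h\big),\qquad R\le C\big(h^{2\mu}+\varepsilon^2h^{-1}\log(1/h)\big),$$

and it remains to optimize $h$. Since idle coordinates can be added to any filter, the rest of Theorem 1.1 follows from Theorems 2.1, 3.1, 4.1 and 5.1 below.

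We shall often use the following consequence of Girsanov's formula and the Cauchy–Schwarz inequality. Let $P_f$ be the law of the observation with signal $f$. If an event $A$ is determined by the increments of $X$ on an interval $I$, then

$$P_f(A)\ge P_g(A)^2\exp\Big\{-\varepsilon^{-2}\int_I(f-g)^2dt\Big\}.\tag{1.4}$$

The same holds if $A$ also depends on an independent random element with the same law in both cases. Since the laws $P_f$ are equivalent, the solution of (1.3) is the same functional of its starting point and of the increments of $X$ under all of them.

**Remark 1.2** *Linear filters always need $k+1$ coordinates.* Indeed, let $a$ be affine in $z$, let $b$ not depend on $z$, and let $\beta>d$. The Gaussian vector $Z(t_0)$ depends on $S$ only through $d$ linear functionals. So it has the same law for $S=0$ and for some polynomial $D\in\Sigma(\beta,L)$ of degree at most $d$ whose coefficient vector has norm $c$. Put $\rho^2=\varphi(d)$. The first $t\ge t_0$ with $|D(t)|\ge3\rho$ satisfies $t-t_0\le C\rho^{1/d}$, whence $\int_{t_0}^tD^2\le C\varepsilon^2$. Applying (1.4) to the event $|\widehat S(t)-D(t)|\le\rho$ gives $r\ge c\varphi(d)$.

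## 2 On-line estimation without auxiliary coordinates

**Theorem 2.1** *Let $\beta>1$. Every filter (1.3) of dimension one, autonomous or not, satisfies $r\ge c\varphi(1)$ and $R\ge c\Phi(1)$. This remains true if the suprema are taken only over the straight lines in $\Sigma(\beta,L)$.*

*Proof.* Let $\rho>0$ be small, put $\tau=3\rho/L$, and suppose that $r\le\rho^2/4$. Take an interval $I=[s-\tau,s+\tau]\subset[t_0,1]$. On $I$ the signal $g(t)=L(t-s)$ rises from $-3\rho$ to $3\rho$, and $\int_Ig^2=18\rho^3/L$.

Let $A_I$ be the event that the solution started from the point $-\rho$ at time $s-\tau$ is at least $2\rho$ at time $s+\tau$. It is determined by the increments of $X$ on $I$. By continuity and pathwise uniqueness, two scalar solutions driven by the same $X$ keep their order. Hence, almost surely,

$$\{\widehat S(s-\tau)\le-\rho,\ \widehat S(s+\tau)\ge2\rho\}\subset A_I\subset\{\widehat S(s-\tau)<-\rho\}\cup\{\widehat S(s+\tau)\ge2\rho\}.\tag{2.1}$$

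The first inclusion and Chebyshev's inequality give $P_g(A_I)\ge1/2$. By (1.4), for the zero signal,

$$P_0(A_I)\ge\tfrac14\exp\{-18\rho^3/(L\varepsilon^2)\}.\tag{2.2}$$

Choose first $18\rho^3=L\varepsilon^2$. The second inclusion in (2.1) gives $2r/\rho^2\ge1/(4e)$. So $r\ge\rho^2/(8e)$, and this is also true if our supposition $r\le\rho^2/4$ fails.

Now choose $54\rho^3=L\varepsilon^2\log(1/\varepsilon)$ and suppose that $R\le\rho^2/4$. Since $r\le R$, (2.2) gives $P_0(A_I)\ge\varepsilon^{1/3}/4$. There are at least $c/\rho$ disjoint intervals $I$, and the corresponding events are independent. As $\varepsilon^{1/3}/\rho\to\infty$, one of them occurs with probability tending to one. In that case $\sup_{[t_0,1]}|\widehat S|>\rho$ by (2.1). This contradicts $R\le\rho^2/4$. □

## 3 Autonomous filters in the plane: the uniform risk

**Theorem 3.1** *Let $\beta>2$. Every autonomous filter (1.3) of dimension two satisfies*

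$$R\ge c\,\big(\varepsilon^2\log(1/\varepsilon)\big)^{4/5}.$$

*This remains true if the supremum is taken only over the infinitely differentiable signals (3.1), which do not depend on $\varepsilon$.*

We use two known facts. Recall that the graph $K_{3,3}$ joins each of three vertices to each of three others. Two edges are called *independent* if they have no common vertex.

**F1.** For every continuous map of $K_{3,3}$ into $\mathbb R^2$, the images of some two independent edges intersect (van Kampen (1933); see Matoušek (2003), Chapter 5).

**F2.** Let $H$ be an optional random set of times, and let $p<P(H\ne\emptyset)$. Then there is a stopping time $T$ such that $T\in H$ on $\{T<\infty\}$ and $P(T<\infty)\ge p$ (the optional section theorem; Dellacherie and Meyer (1978), Chapter IV).

The paths of the filter for six signals will form a drawing of $K_{3,3}$. At a crossing, the filter is in the same state for two different continuations of the signal, and so it risks following the wrong one. We then move the crossing along one fixed signal and add up these risks.

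*Proof. Step 1: the signals.* Let $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$, with $\chi'(t)$ proportional to $\exp\{-1/(t(1-t))\}$ on $(0,1)$. Then $\chi\in C^\infty$, $\chi(1/2)=1/2$, and $\chi''<0$ on $(1/2,1)$. Put $\psi(t)=B\int_0^t\chi$, where $B\ge8$ is so large that

$$\psi'>\max\chi'\quad\text{wherever }\psi\ge1/2 .$$

This is possible because $\psi$ is convex and the point where $\psi=1/2$ tends to zero as $B\to\infty$. Note that $\psi(1)\ge4$.

Measure time from $t_0$ in units of $(1-t_0)/3$, and measure the signal in units of a small constant. This multiplies $\varepsilon$ and $R$ by constants and preserves the class of autonomous filters. The error is now taken on $[0,3]$. If the unit of the signal is small enough, all the functions

$$S_{y,\pm}(t)=y\chi(t)\pm\psi(t-1),\qquad |y|\le1,\tag{3.1}$$

correspond to elements of $\Sigma(\beta,L)$. We call the part of $S_{y,\pm}$ on $[0,1]$ the *stem* $e_y$, and its part on $[1,2]$ the *branch* $e_y^\pm$.

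Let $m\in(1/2,1)$ and let $y$ run over $\{-1,m,1\}$. Regard the three stems and six branches as the edges of $K_{3,3}$: the stem $e_y$ joins a vertex $o$ to a vertex $v_y$, and the branch $e_y^\pm$ joins $v_y$ to a vertex $n^\pm$. The independent pairs are $(e_y,e_{y'}^\pm)$ and $(e_y^+,e_{y'}^-)$ with $y\ne y'$.

Each edge has a *phase curve* $t\mapsto(S(t),S'(t))$. Among independent pairs, only $(e_1,e_m^+)$ can have intersecting phase curves. To see this, consider the sign of the common velocity.

- The velocity is zero only at the levels $0$ and $y$ on $e_y$, and only at the level $y$ on $e_y^\pm$. These levels differ for independent edges.
- A positive velocity requires one of the stems $e_m,e_1$ and a rising branch. The branch $e_{-1}^+$ is faster than every stem at all levels $\ge0$. The edges $e_m$ and $e_1^+$ have no common level.
- A negative velocity requires the stem $e_{-1}$ and one of $e_m^-,e_1^-$. These branches are faster than the stem at all levels $\le0$.

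The phase curves of $e_1$ and $e_m^+$ meet at most once. Indeed, above the level $1/2$ the velocity strictly decreases with the level on the first, and strictly increases on the second.

We can choose where they meet. For $s\in(1/2,1)$ define $\nu(s)\in(0,1)$ and $m(s)$ by

$$\psi'(\nu(s))=\chi'(s),\qquad m(s)=\chi(s)-\psi(\nu(s)).$$

Then $m(s)<1$, and $m(s)\to1$ as $s\to1$. Fix a compact interval $J\subset(1/2,1)$ of positive length on which $m(s)>1/2$. For $m=m(s)$ the two curves meet at the time $s$ of the stem. The intersection is transversal, since

$$\psi'(\nu(s))\chi''(s)-\chi'(s)\psi''(\nu(s))<0.$$

By compactness, the following hold uniformly in $s\in J$, with $m=m(s)$.

(a) The phase curves of any other independent pair are at distance at least $c$.

(b) The phase point of $e_1$ at time $t$ is at distance at least $c|t-s|$ from the phase curve of $e_m^+$.

*Step 2: reliable states.* Put

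$$\rho=\kappa\big(\varepsilon^2\log(1/\varepsilon)\big)^{2/5},\qquad\delta=\rho^{1/4},$$

where the small constant $\kappa$ is chosen in Step 4. Suppose that $R\le\rho^2/60$. We shall reach a contradiction.

Say that the filter *fails* at time $t$ if $|\widehat S(t)-S(t)|>\rho$. For each signal (3.1), the probability of a failure on $[0,3]$ is at most $1/60$. Let $p_S(t,z)$ be the probability of a failure on $[t,t+\delta]$ when the filter starts from $z$ at time $t$ and the signal is $S$. This is a Borel function of $(t,z)$. Call $(t,z)$ *reliable* for $S$ if $p_S(t,z)\le1/4$.

Apply F2 to the set of $t\in[0,2]$ at which $(t,Z(t))$ is not reliable. By the strong Markov property, a failure follows the resulting stopping time with conditional probability at least $1/4$. So this set is nonempty with probability at most $4/60$.

Fix $s\in J$. Run the filter for the six signals $S_{y,\pm}$, $y\in\{-1,m(s),1\}$, with the same Wiener process. With probability at least $1-6\cdot5/60=1/2$, no run fails on $[0,3]$ and every run is reliable throughout $[0,2]$. Denote this event by $\Omega_s$.

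*Step 3: a crossing.* All six runs coincide up to time $0$, and the two runs with the same $y$ coincide up to time $1$. On $\Omega_s$ we draw $K_{3,3}$ as follows. Place $o$ at the common state at time $0$, place $v_y$ at the corresponding state at time $1$, and put $n^\pm=(\pm3,0)$. Draw $e_y$ as the path of the filter on $[0,1]$. To draw $e_y^\pm$, follow the path from time $1$ until its first coordinate reaches $\pm2$, which happens before time $2$. Then continue along a straight segment to $n^\pm$.

Only edges ending at $n^+$ meet the half-plane $z_1\ge2$, and only edges ending at $n^-$ meet $z_1\le-2$. So the intersection given by F1 does not lie on an added segment. We obtain two signals $f,g$, times $t,t'$ on independent edges, and a state $z$ which the run for $f$ visits at time $t$ and the run for $g$ visits at time $t'$. (With a stem $e_y$ we associate the signal $S_{y,+}$.) The pair $(t,z)$ is reliable for $f$, and $(t',z)$ is reliable for $g$.

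*Step 4: the cost of the crossing.* Put $D(u)=f(t+u)-g(t'+u)$. Both signals are within $\rho$ of $z_1$, so $|D(0)|\le2\rho$. Let $\tau$ be the first $u\ge0$ with $|D(u)|=3\rho$.

Since the filter is autonomous, $p_f(t,z)$ and $p_g(t',z)$ refer to one and the same system started from $z$, with the signals $f(t+\cdot)$ and $g(t'+\cdot)$. Suppose that $\tau\le\delta$, and consider the event that after time $\tau$ its first coordinate is within $\rho$ of $g(t'+\tau)$. For the second signal this event has probability at least $3/4$. For the first signal it is a failure. Thus (1.4) gives

$$p_f(t,z)\ge\tfrac9{16}\exp\{-9\rho^2\tau/\varepsilon^2\}\qquad\text{if }\tau\le\delta .\tag{3.2}$$

If $|D'(0)|\ge\delta$, then Taylor's formula gives $\tau\le6\rho^{3/4}\le\delta$. Since $\rho^{11/4}/\varepsilon^2\to0$, (3.2) then contradicts $p_f(t,z)\le1/4$. Hence $|D'(0)|<\delta$, and the two phase points are at distance at most $2\delta$.

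By (a), the two edges are $e_1$ and $e_{m(s)}^+$. Name the signals so that $f=S_{1,+}$. By (b), $|t-s|\le C\delta$. Therefore

$$D''(u)\le\chi''(t+u)\le-c,\qquad0\le u\le\delta .$$

For $u\le\min(\tau,\delta)$ this implies $cu^2/4\le|D(0)-2D(u/2)+D(u)|\le12\rho$. So $\tau\le C\rho^{1/2}\le\delta$, where $C$ does not depend on $\kappa$. If $\kappa$ is small enough, (3.2) yields

$$p_f(t,z)\ge\tfrac9{16}\,\varepsilon^{C\kappa^{5/2}}\ge\varepsilon^{1/10}.\tag{3.3}$$

*Step 5: moving the crossing.* The signal $f=S_{1,+}$ does not depend on $s$. Let $\zeta$ be the infimum of its failure times in $[0,3]$, with $\inf\emptyset=\infty$. By Step 4, for every $s\in J$ the optional set

$$\{t:\ |t-s|\le C\delta,\ \ t\le\zeta,\ \ p_f(t,Z(t))\ge\varepsilon^{1/10}\}$$

is nonempty on $\Omega_s$, hence with $P_f$-probability at least $1/2$. By F2 and the strong Markov property,

$$P_f\big(|\zeta-s|\le(C+1)\delta\big)\ge\tfrac14\varepsilon^{1/10}.$$

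We can choose at least $c/\delta$ points $s\in J$ for which these events are disjoint. So $c\,\varepsilon^{1/10}/\delta\le1$. This is false for small $\varepsilon$, because $\delta$ has the order $\varepsilon^{1/5}(\log(1/\varepsilon))^{1/10}$. □

## 4 A three-dimensional filter for arbitrary smoothness

In this section and the next, $h$ is either $\varepsilon^{2/(2\beta+1)}$ or $(\varepsilon^2\log(1/\varepsilon))^{1/(2\beta+1)}$, and $\rho=h^\beta$. In both cases $h\ge\varepsilon^2$ and $\rho\ge\varepsilon$.

**Theorem 4.1** *For every $\beta>0$ there is an autonomous filter (1.3) of dimension three such that, for all $S\in\Sigma(\beta,L)$ and all initial states in a fixed bounded set,*

$$\sup_{(k+3)h\le t\le1}E|\widehat S(t)-S(t)|^2\le C\Big(h^{2\beta}+\frac{\varepsilon^2}h\Big),$$

$$E\sup_{(k+3)h\le t\le1}|\widehat S(t)-S(t)|^2\le C\Big(h^{2\beta}+\frac{\varepsilon^2}h\log\frac1h\Big).$$

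*The same bounds are attained by a filter of dimension two whose coefficients are periodic in time. The two choices of $h$ give $r\le C\varphi(\beta)$ and $R\le C\Phi(\beta)$ respectively.*

*Proof.* The state is $(x,v,u)$. Here $x=\widehat S$, the coordinate $u$ is a clock, and $v$ encodes the last $k+1$ rounded local averages of the observation. Once in each period of length $h$, the new code is written into the low-order digits of $x$ and then copied back to $v$. To treat the last period like the others, continue $S$ beyond $t=1$ by its Taylor polynomial.

*The codes.* Fix a smooth $\omega_0\ge0$ with support in $(1/4,3/4)$ and integral one. Let $\omega$ be the $h$-periodic function equal to $h^{-1}\omega_0(u/h)$ on $[0,h]$. For $w\in\mathbb R^{k+1}$ let $Q_w$ be the polynomial of degree at most $k$ with

$$\int_0^h\omega(u)Q_w(u-ih)\,du=w_i,\qquad i=1,\dots,k+1.$$

It exists and is unique, because convolution with a compactly supported probability density is a bijection of the polynomials of degree at most $k$. By scaling,

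$$\max_{[0,h]}\big(|Q_w|+h|Q_w'|\big)\le C\max_i|w_i|.\tag{4.1}$$

Put $M=L+1$. A *letter* is a point of $\rho\mathbb Z\cap[-M-1,M+1]$, and a *word* is a vector of $k+1$ letters. Let $N\le(C/\rho)^{k+1}$ be the number of words, and put $\eta=\varepsilon^5/N$. To each word assign two numbers:

- a point $v_w\in\rho\mathbb Z$ with $|v_w|\le CN$, these points being at least $2M+3$ apart;
- a point $x_w$ with $|x_w-Q_w(0)|\le\rho$, these points being at least $4\eta$ apart.

The points $x_w$ can be chosen one after another, since $8N\eta<2\rho$. An interval of radius $\rho/2-\eta$ with centre in $\rho\mathbb Z$ is called a *cell*.

*The filter.* Define three functions by the following rules. Each is interpolated linearly between the stated intervals and is constant beyond them.

- $Q(u,v)=Q_w(u\bmod h)$ for $|v-v_w|\le M+1$.
- On the cell with centre $v_w+l$, where $l$ is a letter, $F(v)=x_{w'}$ with $w'=(l,w_1,\dots,w_k)$. On all other cells $F(v)=x_{(0,\dots,0)}$.
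- $G(x)=v_w$ for $|x-x_w|\le\eta$.

Then $|Q|,|F|\le C$ and $|G|\le CN$. Divide the period into the three phases

$$[0,h-2\eta],\qquad[h-2\eta,h-\eta],\qquad[h-\eta,h].$$

Take nonnegative Lipschitz $h$-periodic functions $\theta_0,\theta_1,\theta_2$ which vanish outside the first, second and third phase respectively. Let $\theta_0=1/\eta$ on $[\eta,h-3\eta]$, and let $\theta_1$ and $\theta_2$ have integral $1/\eta$ over a period. The filter is

$$\begin{aligned}dx&=\big[\theta_0(u)(Q(u,v)-x)+\theta_1(u)(F(v)-x)\big]dt,\\ dv&=\theta_2(u)(G(x)-v)\,dt+\omega(u)\,dX,\\ du&=dt.\end{aligned}\tag{4.2}$$

Its coefficients are locally Lipschitz and of linear growth. (The jumps of $Q$ in $u$ occur where $\theta_0=0$.) Since $x$ always moves towards a bounded value, $|x|\le C$ on every path.

*An event of high probability.* Let $t_1<t_2<\dots$ be the times $t\ge0$ at which $u\in h\mathbb Z$, so that $t_1<h$. Put

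$$A_j=\int_{t_j}^{t_{j+1}}\omega(u)\,dX,\qquad\xi_j=A_j-EA_j .$$

The $\xi_j$ are independent Gaussian variables with variance $\varepsilon^2h^{-1}\int\omega_0^2$. Let $\Omega$ be the event that, in every period meeting $[0,1]$, the integral of $\omega\,dX$ over each subinterval has modulus at most $M$, and that $v$ lies in a cell at each of the corresponding times $t_{j+1}-2\eta$, $j\ge1$.

The first condition fails with probability at most $Ch^{-1}\exp\{-ch/\varepsilon^2\}=O(\varepsilon^2)$. For the second, $v(t_{j+1}-2\eta)=v(t_j)+A_j$, and $A_j$ is independent of $v(t_j)$. Its density $p$ is unimodal, so

$$\sum_{i\in\mathbb Z}p(y+i\rho)\le\rho^{-1}+\max p\le C/\varepsilon\quad\text{for all }y.$$

The gaps between cells have length $2\eta$. Hence $v$ falls into a gap with probability at most $C\eta/\varepsilon$ in each period. Altogether $P(\Omega^c)\le C\varepsilon^2$.

*The behaviour on $\Omega$.* In the second phase of period $j\ge1$, the coordinate $v$ is frozen in a cell. So $x$ moves monotonically towards some $x_{w'}$, and its distance from this point is multiplied by $e^{-1/\eta}$. In the third phase $x$ is frozen within $\eta$ of $x_{w'}$, and the distance of $v$ from $v_{w'}$ is multiplied by $e^{-1/\eta}$. Since $|v|\le CN$, for each $j\ge2$ there is a word $w=w(j)$ with

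$$|x(t_j)-x_w|\le\eta,\qquad|v(t_j)-v_w|\le\eta .$$

In the first phase of such a period, $v$ stays within $M+1$ of $v_w$. It ends this phase in the cell with centre $v_w+l$, where $l$ is a letter and $|l-A_j|\le\rho$. Thus $w(j+1)=(l,w_1,\dots,w_k)$. It follows that $|w_i(j)-A_{j-i}|\le\rho$ for all $i\le k+1$ once $j\ge k+3$. Comparing $S$ with its Taylor polynomial at $t_j$ and using (4.1), we get

$$|Q_{w(j)}(s)-S(t_j+s)|\le C\Big(\rho+\max_{1\le i\le k+1}|\xi_{j-i}|\Big),\qquad0\le s\le h.\tag{4.3}$$

In the first phase, $e(s)=x(t_j+s)-Q_w(s)$ satisfies $e'=-\theta_0e-Q_w'$ and $|e(0)|\le2\rho$. By (4.1) and the choice of $\theta_0$,

$$|e(s)|\le2\rho+C\eta/h\le C\rho .$$

In the two short phases, $x$ lies between $x(t_{j+1}-2\eta)$ and $x_{w(j+1)}$, while $S$ changes by at most $C\rho$. Using (4.3) for $j$ and $j+1$, we conclude that on $\Omega$, for $j\ge k+3$,

$$|x(t)-S(t)|\le C\Big(\rho+\max_{0\le i\le k+1}|\xi_{j-i}|\Big),\qquad t_j\le t\le t_{j+1}.\tag{4.4}$$

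Now $E\xi_j^2\le C\varepsilon^2/h$ and $E\max_j\xi_j^2\le C\varepsilon^2h^{-1}\log(1/h)$. The event $\Omega^c$ contributes at most $C\varepsilon^2$ to either risk. This proves both bounds. Deleting the last equation of (4.2) and putting $u=t$ gives the periodic filter of dimension two. □

**Remark 4.2** *All functions used in (4.2), and the local Lipschitz constants of its coefficients on the region $|x|\le C$, $|v|\le CN$, are bounded by powers of $1/\varepsilon$. The exponents grow with $k$, so (4.2) is not proposed as a practical substitute for (1.2).*

## 5 Autonomous filters in the plane: the pointwise risk

The pointwise risk tolerates large errors, provided that they are improbable at each fixed time. This removes the obstacle of Section 3.

**Theorem 5.1** *For every $\beta>0$ there is an autonomous filter (1.3) of dimension two, with a prescribed initial state, for which $r\le C\varphi(\beta)$.*

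*Proof.* We keep the notation of Section 4, with $u(0)=0$ and $t_j=(j-1)h$. First we record all the rounded averages in one coordinate. Then we change coordinates so that the estimator becomes one of them.

*Step 1: recording.* Put $\gamma_j=\big(\rho/(8M+16)\big)^{j-1}$. For a sequence of letters $\mathbf l=(l_1,\dots,l_{j-1})$ let

$$v_{\mathbf l}=\sum_{i<j}\gamma_il_i,\qquad I_{\mathbf l}=\{v:|v-v_{\mathbf l}|\le(M+2)\gamma_j\}.$$

For two different sequences of this length, the points $v_{\mathbf l}$ are at least $\gamma_{j-1}\rho/2=4(M+2)\gamma_j$ apart. So their intervals are disjoint. Also $I_{(\mathbf l,l)}\subset I_{\mathbf l}$ for every letter $l$.

Let $F_j$ be a bounded Lipschitz function which equals $v_{(\mathbf l,l)}$ on the interval of radius $\gamma_j(\rho/2-\eta)$ about each point $v_{(\mathbf l,l)}$. Start from $(u,v)=(0,0)$ and, for $u\in[t_j,t_{j+1}]$, put

$$du=dt,\qquad dv=\theta_1(u)(F_j(v)-v)\,dt+\gamma_j\omega(u)\,dX .\tag{5.1}$$

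Outside the periods meeting $[0,1]$ put $dv=0$. This is an autonomous system with locally Lipschitz coefficients of linear growth.

Suppose that $|v(t_j)-v_{\mathbf l}|\le\eta\gamma_j$. In the first phase $v$ receives the increment $\gamma_jA_j$. Except on the two events estimated in Section 4, it stays in $I_{\mathbf l}$ and arrives in the interval on which $F_j=v_{(\mathbf l,l)}$, for a letter $l$ with $|l-A_j|\le\rho$. The second phase brings it within $\gamma_j\rho e^{-1/\eta}\le\eta\gamma_{j+1}$ of $v_{(\mathbf l,l)}$. By induction, with probability at least $1-C\varepsilon^2$, the coordinate $v$ lies in $I_{(l_1,\dots,l_{j-1})}$ throughout each period $j$, where $|l_i-A_i|\le\rho$ for all $i$.

For $j\ge k+3$ define on the rectangle $[t_j,t_{j+1}]\times I_{\mathbf l}$

$$g(t_j+s,v)=Q_w(s)+(1-s/h)\big(Q_{\tilde w}(h)-Q_w(0)\big),$$

where $w=(l_{j-1},\dots,l_{j-k-1})$ and $\tilde w=(l_{j-2},\dots,l_{j-k-2})$. These definitions agree where the rectangles touch. Extend $g$ to a continuous function on $\mathbb R^2$ with $|g|\le C$. By the estimate (4.3), on the event just described,

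$$|g(t,v(t))-S(t)|\le C\Big(\rho+\max_{1\le i\le k+2}|\xi_{j-i}|\Big),\qquad t_j\le t\le t_{j+1},\quad j\ge k+3.\tag{5.2}$$

*Step 2: change of coordinates.* Let $U=(-B,B)^2$ with $B=M+4+\sup|g|$. Cut the plane into square meshes by the slanted lines $u\pm v\in\delta\mathbb Z$. Consider the finitely many meshes which meet $[0,1]\times[-M-2,M+2]$. Choose $\delta$ so small that they lie in $U$ and that $g$ varies by at most $\rho$ on each of them.

For $t\ge h$ the variable $v(t)$ has no atoms under $P_0$. Indeed, $v(3h/4)=A_1$ is Gaussian. Given the later increments of $X$, the value $v(t)$ is an injective function of $v(3h/4)$, because the equation has additive noise and a Lipschitz drift. Since the line $u=t$ meets the slanted lines in a countable set, the point $(t,v(t))$ almost surely lies on none of them.

Let $\Gamma_\lambda$ be the closed $\lambda$-neighbourhood of the slanted lines. The functions $t\mapsto P_0\big((t,v(t))\in\Gamma_\lambda\big)$ are upper semicontinuous on $[h,1]$ and decrease to zero as $\lambda\downarrow0$. By Dini's theorem the convergence is uniform. Choose $\lambda$ so that they do not exceed $\varepsilon^4\exp\{-L^2/\varepsilon^2\}$. Then (1.4) gives

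$$P_S\big((t,v(t))\in\Gamma_\lambda\big)\le\varepsilon^2,\qquad S\in\Sigma(\beta,L),\quad h\le t\le1.\tag{5.3}$$

The parts of our meshes outside $\Gamma_\lambda$ lie in finitely many disjoint closed squares $K_i\subset U$, with centres $y_i$. Choose distinct points $z_i\in U$ with first coordinates $g(y_i)$. Since $U$ is connected and two-dimensional, there is a smooth diffeomorphism with compact support in $U$ which takes each $y_i$ to $z_i$. Precede it by one which shrinks each $K_i$ into a sufficiently small neighbourhood of $y_i$. We obtain a diffeomorphism $\Psi$ of the plane, equal to the identity outside $U$, whose first coordinate satisfies

$$|\Psi_1-g|\le2\rho\quad\text{on every }K_i .\tag{5.4}$$

By Itô's formula and $d\langle X\rangle=\varepsilon^2dt$, the process $Z=\Psi(u,v)$ solves an autonomous system of the form (1.3). For $t\in[0,1]$ its first coordinate is bounded by $B\le C$ on every path. Hence (5.2)–(5.4) give $r\le C(h^{2\beta}+\varepsilon^2/h+\varepsilon^2)$. Take $h=\varepsilon^{2/(2\beta+1)}$. □

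## 6 Concluding remark

In (1.3) the estimator is a coordinate of the state, as it is in (1.2) and in the definition of a tracking estimator. This requirement cannot be dropped from the lower bounds. By (5.2), with the second choice of $h$, a continuous function $g(u,v)$ of an autonomous planar system attains the uniform rate $\Phi(\beta)$ for every $\beta$. Equivalently, so does a time-dependent function of a scalar system with time-dependent coefficients.

Thus three hypotheses of Theorem 3.1 are each necessary: the coefficients do not depend on time, the error is uniform, and the estimator is a coordinate. If any one of them is removed, two equations give the optimal rate for every smoothness.

## References

Asarin, E. & Maler, O. (1994). On some relations between dynamical systems and transition systems, *Automata, Languages and Programming*, Lecture Notes in Comput. Sci., 820, 59-72.

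Berg, T., Ordentlich, O. & Shayevitz, O. (2024). Statistical inference with limited memory: a survey, arXiv:2312.15225.

Branicky, M. (1995). Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoret. Comput. Sci.*, 138, 67-100.

Brenier, Y. & Gangbo, W. (2003). $L^p$ approximation of maps by diffeomorphisms, *Calc. Var. Partial Differential Equations*, 16, 147-164.

Chow, P.-L., Khasminskii, R. & Liptser, R. (1997). Tracking of signal and its derivatives in Gaussian white noise, *Stochastic Processes Appl.*, 69, 259-273.

Dellacherie, C. & Meyer, P.-A. (1978). *Probabilities and Potential.* North-Holland.

DeVore, R., Howard, R. & Micchelli, C. (1989). Optimal nonlinear approximation, *Manuscripta Math.*, 63, 469-478.

Donoho, D. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery, *Probab. Theory Related Fields*, 99, 145-170.

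Dupont, E., Doucet, A. & Teh, Y. W. (2019). Augmented neural ODEs, *Advances in Neural Information Processing Systems*, 32.

Ibragimov, I. & Khasminskii, R. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Khasminskii, R. (2004). On-line nonparametric estimation, *SORT*, 28, 1-8.

Khasminskii, R. & Liptser, R. (2002). Tracking of a smooth regression function, *Theory Probability Appl.*, 47, 567-575.

Matoušek, J. (2003). *Using the Borsuk–Ulam Theorem.* Springer.

Quan, M. & Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint, arXiv:2208.08668.

van Kampen, E. (1933). Komplexe in euklidischen Räumen, *Abh. Math. Sem. Univ. Hamburg*, 9, 72-78.

Wu, Z., Wang, Z. & Deng, M. (2026). The cost of working memory in streaming mean estimation, arXiv:2610.39540.

Zhang, T. & Simon, N. (2021). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids, arXiv:2104.00846.
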